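# The Limits of Reweighted Basis Pursuit: Sharp Recovery Thresholds for Nearly Square Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted $\ell_1$ minimization can recover random sparse signals beyond the weak threshold of ordinary $\ell_1$ minimization. Khajehnejad, Xu, Avestimehr and Hassibi proved this for a two-step algorithm. They suggested that the gain is governed by the order $r$ to which the density of the nonzero entries vanishes at the origin. We determine the gain exactly for i.i.d. Gaussian $m\times n$ matrices and symmetric densities satisfying mild regularity conditions, in the limit $n\to\infty$ followed by $m/n\to1$. In this limit the threshold of their algorithm depends only on $r$, and it strictly worsens as $r$ grows. For $r>0$ we also find the best threshold attainable with any fixed number $T$ of linear programs, when the weights decrease with the magnitudes of the previous solution and are not concentrated on too few coordinates. As $T$ grows, these algorithms close exactly the fraction $1/(r+1)$ of the gap between the $\ell_1$ threshold and the information-theoretic limit. For Gaussian nonzero entries, the best such two-step rule closes half of the gap, whereas a two-step rule with nonmonotone weights closes any fraction less than one.

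## 1. Introduction

In compressed sensing, a vector $\mathbf x\in\mathbb R^n$ with $k$ nonzero entries is to be found from $A\mathbf x$, where $A$ is an $m\times n$ matrix and $m<n$. The standard decoder is basis pursuit,
$$\min_{A\mathbf z=A\mathbf x}\|\mathbf z\|_1. \tag{1}$$
If $A$ is i.i.d. Gaussian and $m/n\to\delta$, then (1) succeeds with high probability when $k/n$ is below the weak threshold $\mu_W(\delta)$ [2]. Exhaustive search succeeds for all $k<m$, so there is a gap between $\mu_W(\delta)$ and $\delta$.

Khajehnejad, Xu, Avestimehr and Hassibi [1] showed that one more linear program enters this gap. It penalizes the $n-k$ smallest entries of the solution of (1) with a weight $\omega>1$. For Gaussian nonzero entries and $\delta=0.5555$, they certify a relative gain of $5\times10^{-4}$ and observe about $20\%$. They give no upper bound on the gain. They also suggest, without proof, that it is a decreasing function of the order $r$ to which the amplitude density vanishes at zero.

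**Our Contributions.** We settle the size of the gain, and its dependence on $r$, as $\delta\to1$. In this limit the error of (1) tends to zero, which allows a single exponent to determine the answer. For the densities of Section 3 we prove the following.

- The algorithm of [1], with $\omega$ optimized, has a sharp threshold that is an explicit, strictly monotone function of $r$ (Theorem 4.1).
- For $r>0$ and every fixed $T$, we find the optimal threshold over all $T$-step algorithms with monotone weights that are not too concentrated (Theorem 4.2). The lower bound holds even when the weights are chosen with knowledge of $\mathbf x$. The fraction of the gap that can be closed tends to $1/(r+1)$ as $T$ grows.
- For $r=0$, the fraction $1-1/T$ can be closed in $T$ steps. For Gaussian entries and $T=2$ this is optimal in the same class. Nonmonotone weights close any fraction less than one in two steps (Theorem 8.2).

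Reweighting was studied experimentally by Candès, Wakin and Boyd [3]. Steps with weights in $\{0,1\}$ appear in [4, 5]. Xu and Tang [6] proved a strict improvement for densities with a nonzero derivative of some order at zero, and Xu and Cho [7] treated constant amplitudes with a different matrix ensemble. These results show that a gain exists but do not determine it. Precise transitions for nonconvex methods have been computed for message passing and by the replica method [8, 9, 10]. Those analyses do not cover a sequence of linear programs that reuse one matrix.

The limit $\delta\to1$ is equivalent to linear regression in which almost all responses are corrupted [11]. For that problem, [12] proves a statistical query lower bound using discrete corruptions, and [13] studies a different iterative estimator under Gaussian corruptions. Our limit computations use the convexity method of Pollard [14] and Knight [15] for least absolute deviations. Knight treats vanishing densities in fixed dimension.

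Sections 2 and 3 give the definitions and the model, and Section 4 states the main theorems. Section 5 analyzes the first step, Section 6 proves recovery, and Section 7 proves the lower bound. Section 8 treats many steps and nonmonotone weights.

## 2. Basic Definitions

Let $Z,Z'$ be independent standard normal variables, with density $\varphi$. We set $\operatorname{sgn}0=0$ and write $\|\cdot\|$ for the Euclidean norm. For $r\ge0$, let $M_r=\mathbb E|Z|^r$, and let $R$ have density proportional to $s^re^{-s^2/2}$ on $(0,\infty)$. For $\tau>0$ and real $\rho$, put
$$a(\tau)=1-e^{-\tau^2/2},\qquad h(\tau,\rho)=-\frac1{2M_r}\int_{\mathbb R}|s|^r\,\mathbb E\big[Z\operatorname{sgn}(s+\rho Z);\,|s+Z|\le\tau\big]\,ds,$$
$$H(\tau)=\frac1{M_r}\int_0^\tau\mathbb E|y+Z|^r\,dy,\qquad Y(\tau)=\frac{H(\tau)}{\int_\tau^\infty e^{-s^2/2}ds}.$$
For $0\le\rho\le1$, put $\Psi(\rho)=\inf_{\tau>0}h(\tau,\rho)/a(\tau)$.

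**Definition 1.** For $T\ge2$, define $\kappa_T(r)$ by
$$\frac{\kappa_T(r)}{1-\kappa_T(r)}=\inf\ \max_{j<N}\ s_j^{r+1}\,\Psi(s_{j+1}/s_j), \tag{2}$$
where the infimum is over all chains $1=s_1>\dots>s_N=0$ with $N\le T$.

The following facts are proved in Appendix B.

**Lemma 2.1.**

(a) The function $h$ is continuous, and strictly decreasing in $\rho$. If $\rho<1$, then $h(\tau,\rho)/a(\tau)\to\infty$ as $\tau\downarrow0$.

(b) $\Psi(1)=r$. If $r=0$, then $\Psi(\rho)=1-\rho$ and $h(\tau,0)=\mathbb P(|Z|\le\tau)$.

(c) $\kappa_T(0)=1/T$, and $\kappa_T(r)\downarrow r/(r+1)$ as $T\to\infty$. Also,
$$\frac{\kappa_2(r)}{1-\kappa_2(r)}=\inf_{\tau>0}\frac{\mathbb E\sinh(\tau R)}{e^{\tau^2/2}-1}.$$

(d) The ratio $Y(\tau)a(\tau)/h(\tau,0)$ increases strictly from $0$ to $\infty$. Let $\tau_r$ be the point where it equals $1$. Then $\kappa^*(r):=Y(\tau_r)/(1+Y(\tau_r))$ is strictly increasing in $r$.

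## 3. Signal Model and Problem Description

The matrix $A$ has i.i.d. standard normal entries. The signal is independent of $A$ and has $k$ nonzero entries, which are independent copies of a variable $X$ with density $f$. Throughout, $f$ is even and bounded. For some $s_{\max}\le\infty$, it is continuous and positive on $(0,s_{\max})$ and vanishes beyond $s_{\max}$. Finally,
$$f(s)=(c_f+o(1))|s|^r\quad\text{as }s\to0,\qquad c_f>0,\ r\ge0.$$
The Gaussian, uniform and symmetrized Rayleigh and chi distributions simulated in [1] all qualify.

Write $\gamma=1-\delta$, and let $(n-k)/n\to p$. As $\gamma\to0$, the $\ell_1$ threshold satisfies $1-\mu_W(\delta)\sim\sqrt{\pi\gamma/2}$; this also follows from Lemma 5.2. Unless stated otherwise, we take
$$p=\kappa\sqrt{\pi\gamma/2},\qquad 0<\kappa<1.$$
Since $\gamma=o(\sqrt\gamma)$, recovery at $\kappa$ closes the fraction $1-\kappa$ of the gap between $\mu_W(\delta)$ and $\delta$.

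An algorithm *succeeds at $\kappa$* if, for every sufficiently small fixed $\gamma$, it returns $\mathbf x$ with probability tending to one as $n\to\infty$. A family of algorithms *fails at $\kappa$* if, in the same sense, none of them ever produces $\mathbf x$. All our claims hold however minimizers are selected. The problem is to find the smallest $\kappa$ at which reweighting succeeds.

## 4. Multi-Step Weighted $\ell_1$ Algorithms

> **Algorithm 1 ($T$-step monotone reweighting).**
> 1. Let $\mathbf z^1$ solve (1).
> 2. For $j=1,\dots,T-1$, choose a nonincreasing $W_j:[0,\infty)\to[0,1]$, and let $\mathbf z^{j+1}$ minimize $\sum_iW_j(|z^j_i|)\,|z_i|$ subject to $A\mathbf z=A\mathbf x$.
> 3. Output $\mathbf z^T$.

The functions $W_j$ may depend on anything, including $A$ and $\mathbf x$. Fix $\eta\in(0,1]$.

**Definition 2.** A step is *admissible* if at least $\eta(n-k)$ of its weights are at least $\eta$. It is *local* if at most $(n-k)/\eta$ of its weights exceed the smallest weight. A *trimming step of size $N$* uses $W=\mathbf 1_{[0,t]}$, where $t$ is the $N$th smallest magnitude in the previous solution.

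The algorithm of [1] has $T=2$ and $W=\omega^{-1}+(1-\omega^{-1})\mathbf 1_{[0,t]}$, with $t$ the $(n-k)$th smallest magnitude. It is admissible and local for every $\omega\in[1,\infty]$. The weights $\varepsilon/(|z_i|+\varepsilon)$ of [3] are admissible if $\eta\le1/2$ and at least $\eta(n-k)$ entries have magnitude at most $\varepsilon$.

**Theorem 4.1 (Threshold of the algorithm of [1]).** If $\kappa>\kappa^*(r)$, there is $\omega_0$ such that the algorithm of [1] succeeds at $\kappa$ for all $\omega\ge\omega_0$. If $\kappa<\kappa^*(r)$, it fails at $\kappa$ simultaneously for all $\omega\in[1,\infty]$.

**Theorem 4.2 (Optimal threshold with $T$ steps).** Fix $T\ge2$.

(i) If $\kappa>\kappa_T(r)$, then basis pursuit followed by at most $T-1$ trimming steps succeeds at $\kappa$. The sizes are $\lceil c_j(n-k)\rceil$, with $c_j$ depending only on $r,\kappa,T$.

(ii) If $\kappa<\kappa_T(r)$, then for every fixed $\eta$ the family of all $T$-step algorithms with admissible steps fails at $\kappa$, in each of these cases:

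- (A) $r>0$;
- (B) $r=0$, $T=2$, and $f(s)\ge c_f\,\mathbb P(|X|>s)$ for all $s>0$;
- (C) $r=0$ and the steps are required to be local.

The inequality in (B) holds for the Gaussian, uniform and Laplace densities. The table shows rounded values of the thresholds; they are not used in the proofs.

| $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\kappa^*(r)$ | 0.66 | 0.76 | 0.82 | 0.87 |
| $\kappa_2(r)$ | 1/2 | 0.74 | 0.82 | 0.86 |
| $\lim_T\kappa_T(r)$ | 0 | 1/2 | 2/3 | 3/4 |

The value $r/(r+1)$ has a simple explanation. After rescaling, the small entries of $\mathbf z^1$ have density proportional to
$$\kappa e^{-y^2/2}+(1-\kappa)\,\mathbb E|y+Z|^r/M_r.$$
The first term comes from the zeros of $\mathbf x$ and the second from its nonzero entries. The second derivative at $y=0$ is $r(1-\kappa)-\kappa$. Thus the histogram has a peak at zero when $\kappa>r/(r+1)$ and a dip when $\kappa<r/(r+1)$. In the second case, penalizing small entries moves the solution away from $\mathbf x$.

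## 5. Approximate Recovery, Step 1 of the Algorithm

Put $d=n-m$. The kernel of $A$ is distributed as the range of an $n\times d$ standard Gaussian matrix with rows $b_i$. Feasible vectors therefore have entries $x_i+b_i\cdot\theta$ with $\theta\in\mathbb R^d$, and recovery means $\theta=0$.

Let $P_n$ denote the average over the pairs $(x_i,b_i)$. Let $P$ denote expectation for independent $x\sim p\delta_0+(1-p)f$ and $b\sim N(0,I_d)$. Let $u$ be the unit vector opposite to $P_n(\operatorname{sgn}(x)b)$.

The weights depend on the matrix, so we need estimates that hold for all weights at once. Call $\psi(x,b)\in[-2,2]$ *simple* if it is determined by the signs of at most five affine functions. The next lemma is proved in Appendix A.

**Lemma 5.1.** For each $\alpha\in(0,1/2)$ there is $K$ with the following property. For fixed $\gamma\in(0,1/2)$ and $p\in(0,1)$, with probability tending to one, every simple $\psi$ satisfies
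$$|P_n\psi-P\psi|+\|P_n(\psi b)-P(\psi b)\|\le K\sqrt\gamma\,\big(P(\psi\ne0)+\gamma\big)^\alpha, \tag{3}$$
and every $t\in[0,\infty]$ satisfies
$$\Big|\big\langle P_n(\mathbf 1_{|x|\le t}\operatorname{sgn}(x)b),u\big\rangle+\sqrt{\tfrac{\gamma}{1-p}}\,P(0<|x|\le t)\Big|\le\gamma. \tag{4}$$

The rest of the argument is deterministic. Call a sample *good* if (3) and (4) hold, $n\ge1/\gamma$, and $|(n-k)/n-p|\le\gamma$. We take $\alpha=1/3$ except in Theorem 8.1(a).

To prove a claim for all good samples with small $\gamma$, it suffices to rule out a sequence of counterexamples with $\gamma\to0$. All limits and the symbols $o,O,\lesssim$ refer to such a sequence. We pass to subsequences freely, so that the scalar quantities considered converge, possibly to infinity.

For a current solution $\theta$, write $\sigma=\|\theta\|$, $e=\theta/\sigma$ and $Z=b\cdot e$. Its *level* is
$$\ell=\lim\lambda(\theta),\qquad \lambda(\theta)=2c_fM_r\sigma^{r+1}/\sqrt\gamma.$$
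The normalization comes from $M_{r+2}=(r+1)M_r$, which gives
$$\mathbb E\big[(\operatorname{sgn}(X+\sigma Z)-\operatorname{sgn}X)Z\big]=(2c_fM_r+o(1))\,\sigma^{r+1}\qquad(\sigma\to0). \tag{5}$$
Here and below, dominated convergence is justified by the bound $f(s)\lesssim|s|^r$.

We call $\theta$ *regular* if $\sigma\to0$ and $\ell>0$. In that case $p\lesssim\sqrt\gamma\lesssim\sigma^{r+1}$. We call it *aligned* if it is regular and $\|e-u\|\to0$.

For $t\in[0,\infty]$, define the *window* $I_t=\mathbf 1\{|x+b\cdot\theta|\le t\}$, and put
$$q_t=PI_t,\qquad \tau=t/\sigma,\qquad J_t(\xi)=P_n(I_t\,|x+b\cdot\xi|),\qquad V_t=-P_n(I_t\operatorname{sgn}(x)b).$$
The derivative of $J_t$ in a unit direction $v$ is $J_t'(\xi;v)=P_n(I_t\,s_{\xi,v}\,b\cdot v)$. Here $s_{\xi,v}=\operatorname{sgn}(x+b\cdot\xi)$ when this is nonzero, and $s_{\xi,v}=\operatorname{sgn}(b\cdot v)$ otherwise.

The function $I_t(s_{\xi,v}-\operatorname{sgn}x)$ is simple and vanishes unless $|x|\le|b\cdot\xi|$. Hence, whenever $\xi\to0$, (3) gives
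$$J_t'(\xi;v)=-\langle V_t,v\rangle+D_t(\xi;v)+o(\sqrt\gamma),\qquad D_t(\xi;v)=P\big(I_t(s_{\xi,v}-\operatorname{sgn}x)\,b\cdot v\big), \tag{6}$$
uniformly in $t$, $\theta$ and $v$.

**Lemma 5.2.** Suppose $p/\sqrt{\pi\gamma/2}\to\kappa$. If $0\le\kappa<1$, the solution of (1) is aligned and has level $1-\kappa$. If $1<\kappa<\infty$, it equals $\mathbf x$.

*Proof.* By (4), $V_\infty=(1+o(1))\sqrt\gamma\,u$. Choose $\sigma_0$ with $2c_fM_r\sigma_0^{r+1}=\sqrt\gamma$. Integrating (6) along rays and using (5), we get
$$\frac{J_\infty(\sigma_0\xi)-J_\infty(0)}{\sigma_0\sqrt\gamma}=\kappa\|\xi\|+\frac{\|\xi\|^{r+2}}{r+2}-\langle u,\xi\rangle+o(1),$$
uniformly for bounded $\xi$. If $\kappa<1$, the main term is minimized at $(1-\kappa)^{1/(r+1)}u$. On a sphere of any fixed radius about that point, it exceeds its minimum by a constant independent of $d$. Convexity of $J_\infty$ places every minimizer inside that sphere.

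If $\kappa>1$, then (6) gives $J'_\infty(0;v)\ge(\kappa-1-o(1))\sqrt\gamma>0$ for all $v$. ∎

For regular $\theta$, a sequence of windows is *small* if $t\to0$, *intermediate* if $t\to t_*\in(0,s_{\max})$, and *full* otherwise. These cases correspond to $q_t\to0$, $q_t\to q_*\in(0,1)$ and $q_t\to1$. Put $B_t=-P(I_t\operatorname{sgn}(x)Z)$.

**Lemma 5.3.** Let $\theta$ be regular. Then $B_t\ge0$, and the following hold.

(a) For small windows, $V_t=B_te+o(\sqrt\gamma)$, and
$$B_t\gtrsim\sigma^{r+1}(1+\tau)^r\min(1,\tau), \tag{7}$$
$$P\big(I_t(1+|Z|)\big)\lesssim t(t+\sigma)^r\lesssim P\big(I_t\mathbf 1_{1\le|Z|\le2}\big). \tag{8}$$
If $r=0$ and $\tau\to\infty$, then $B_t=(2c_f+o(1))\sigma$.

(b) For intermediate windows, $B_t=(2f(t_*)+o(1))\sigma$ and $V_t=B_te+O(\sqrt\gamma)$. Moreover, $\langle V_t-B_te,u\rangle=(q_*+o(1))\sqrt\gamma$.

(c) For full windows, $V_t=B_te+\sqrt\gamma\,u+o(\sqrt\gamma)$.

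*Proof.* We have $B_\infty=0$. For finite $t$, integration over $Z$ gives
$$\frac{B_t}{1-p}=\mathbb E\big[\varphi(\tau-|X|/\sigma)-\varphi(\tau+|X|/\sigma)\big]=2\sigma\,\mathbb E\big[\operatorname{sgn}(t+\sigma Z)f(t+\sigma Z)\big].$$
The first integrand is nonnegative. It is at least $\varphi(2)(1-e^{-2\tau})$ when $|X|/\sigma\in[\tau+1,\tau+2]$, which proves (7). The second expression gives the two asymptotic formulas for $B_t$.

For (8), condition on $Z$. The interval $|s+\sigma Z|\le t$ has $f$-mass $\lesssim t(t+\sigma|Z|)^r$. It has mass $\gtrsim t(t+\sigma)^r$ if $1\le|Z|\le2$. The atom at zero contributes $O(p\tau)=O(t\sigma^r)$.

Finally, $V_t-B_te=-(P_n-P)(I_t\operatorname{sgn}(x)b)$. For small windows this is $o(\sqrt\gamma)$ by (3). Otherwise (3) lets us replace $I_t$, with error $o(\sqrt\gamma)$, by $\mathbf 1_{|x|\le t}$ in (b) and by $1$ in (c). Now apply (3) and (4). ∎

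## 6. Perfect Recovery, the Trimming Steps

**Lemma 6.1.** Let $\theta$ be regular with finite level $\ell$, and fix $\tau\in(0,\infty)$.

(a) Put $S_\ell(\tau)=\mathbb P(|Z|\le\tau)+\sqrt{2/\pi}\,(\ell/\kappa)H(\tau)$. A trimming step of size $\lceil S_\ell(\tau)(n-k)\rceil$ has $t/\sigma\to\tau$.

(b) Suppose $t/\sigma\to\tau$. Uniformly over unit $v\perp e$ and bounded $(s,y)$,
$$\frac{J_t(\sigma(se+yv))-J_t(0)}{\sigma\sqrt\gamma}\to F(s,y).$$
The function $F$ is convex, $F(s,y)>F(s,0)$ for $y\neq0$, and
$$\partial_sF(s,0)=\kappa a(\tau)\operatorname{sgn}s-\ell h(\tau,s)\qquad(s\ne0). \tag{9}$$

(c) Suppose $t/\sigma\to\tau$. Then $J_t'(0;e)/\sqrt\gamma\to\kappa a(\tau)-\ell h(\tau,0)$. If this limit is positive, then $\min_{\|v\|=1}J_t'(0;v)\gtrsim\sqrt\gamma$, so $0$ is the unique minimizer of $J_t$.

*Proof.* Rescaling $X$ by $\sigma$ shows that $q_{\sigma\tau}/p\to S_\ell(\tau)$. By (3), $P_nI_{\sigma\tau}/p$ has the same limit. Since $S_\ell$ is strictly increasing, (a) follows.

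For (b), integrate (6) and use $V_t=B_te+o(\sqrt\gamma)$. For $\|\xi\|=O(\sigma)$ this gives
$$J_t(\xi)-J_t(0)=P\big(I_t(|x+b\cdot\xi|-|x|)\big)+o(\sigma\sqrt\gamma).$$
Rescaling $X$ yields the limit
$$F(s,y)=\kappa\sqrt{\tfrac\pi2}\,\mathbb E\big[|sZ+yZ'|;|Z|\le\tau\big]+\frac{\ell}{2M_r}\int|w|^r\,\mathbb E\big[|w+sZ+yZ'|-|w|;\,|w+Z|\le\tau\big]dw.$$
This function is convex. Strict Jensen's inequality in $Z'$ gives $F(s,y)>F(s,0)$, and differentiation gives (9).

For (c), the same rescaling gives $B_t/\sqrt\gamma\to\ell h(\tau,0)$. Let a unit vector $v$ have components $v_1$ along $e$ and $v_2$ orthogonal to $e$. By (6),
$$J_t'(0;v)/\sqrt\gamma=\kappa\sqrt{\tfrac\pi2}\,\mathbb E\big[|v_1Z+v_2Z'|;|Z|\le\tau\big]-\ell h(\tau,0)v_1+o(1). \tag{10}$$
By Jensen's inequality, the first term is at least $\max(\kappa a(\tau)|v_1|,c|v_2|)$ for some $c>0$. It equals $\kappa a(\tau)$ at $v=e$. Both claims follow. ∎

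*Proof of Theorem 4.2(i).* Choose a chain in (2) with value less than $\kappa/(1-\kappa)$. Put $\ell_j=(1-\kappa)s_j^{r+1}$ and $\rho_j=s_{j+1}/s_j$. For each $j<N$ there is then a $\tau_j$ with $\kappa a(\tau_j)>\ell_jh(\tau_j,\rho_j)$. For $j<N-1$, decrease $\tau_j$ until equality holds, which is possible by Lemma 2.1(a). Set $c_j=S_{\ell_j}(\tau_j)$.

The first solution has level $\ell_1$ by Lemma 5.2. Suppose the $j$th has level $\ell_j$, with $j<N-1$. By (9) and the strict monotonicity of $h$, the unique minimizer of $F$ is $(\rho_j,0)$. The convexity argument of Lemma 5.2 shows that the next solution has level $\ell_j\rho_j^{r+1}=\ell_{j+1}$. At $j=N-1$ we have $\rho_j=0$, and Lemma 6.1(c) gives exact recovery. ∎

*Proof of Theorem 4.1.* The first solution is aligned with level $\ell=1-\kappa$. Its $n-k$ smallest entries form a window with $t/\sigma\to\tau$, where $S_\ell(\tau)=1$. This equation is equivalent to $Y(\tau)=\kappa/(1-\kappa)$. Ties at $t$ form a $P$-null set, so by (3) they change derivatives by only $o(\sqrt\gamma)$.

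The function $Y$ is increasing. By Lemma 2.1(d), $\kappa a(\tau)-\ell h(\tau,0)$ therefore has the sign of $\kappa-\kappa^*(r)$. The second objective is $\omega^{-1}J_\infty+(1-\omega^{-1})J_t$.

If $\kappa>\kappa^*(r)$, then $J_t'(0;v)\ge c\sqrt\gamma$ and $J'_\infty(0;v)\ge-2\sqrt\gamma$ for all unit $v$, with $c=c(r,\kappa)>0$. So $0$ is the unique minimizer for large $\omega$.

If $\kappa<\kappa^*(r)$, then $J_t'(0;e)<0$ and $J_\infty'(0;e)=(\kappa-1+o(1))\sqrt\gamma<0$. So $0$ is not a minimizer for any $\omega$. ∎

## 7. Failure of General Monotone Weights

We first reduce monotone weights to single windows. We then show that a step preserves the direction of the error, and finally bound how much it can shorten the error.

Call a window *heavy* if it contains at least $\eta(n-k)$ coordinates. By (3), (7) and (8), small heavy windows around a regular $\theta$ satisfy
$$q_t\gtrsim\sqrt\gamma,\qquad B_t\gtrsim\sqrt\gamma. \tag{11}$$
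Indeed, $B_t\gtrsim q_t$ if $\tau\le1$, and $B_t\gtrsim\sigma^{r+1}$ otherwise.

Since $W$ is nonincreasing, the objective of a step, divided by $n$, is a finite sum $J=\sum_t\nu_tJ_t$ with $\nu_t\ge0$ and $\sum\nu_t\le1$. In an admissible step the heavy windows have total coefficient at least $\eta$. In a local step only small windows and $t=\infty$ occur.

**Lemma 7.1.** Consider an admissible step. Suppose numbers $\Delta_t$ satisfy $\liminf\Delta_t/\sqrt\gamma\ge0$ along every sequence of windows occurring in $J$, with strict inequality along heavy ones. Then $\sum\nu_t\Delta_t\gtrsim\sqrt\gamma$.

*Proof.* Apply the hypothesis to the window minimizing $\Delta_t$ and to the heavy window minimizing $\Delta_t$. The sum is eventually at least $\eta\min_{\rm heavy}\Delta_t+\min(0,\min_t\Delta_t)$. ∎

In the next two lemmas, $\theta'$ minimizes $J$ for an admissible step from $\theta$. It has norm $\sigma'$ and level $\ell'$.

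**Lemma 7.2 (Preservation of direction).** Assume (A) or (C). If $\theta$ is aligned and $\ell'>0$, then $\theta'$ is aligned.

*Proof.* **The error stays small.** Suppose $\sigma'>\varepsilon$ for a fixed $\varepsilon>0$, and put $v=\theta'/\sigma'$. Convexity gives $J'(\varepsilon v;v)\le0$.

For windows that are not small, (3) shows that $J_t'(\varepsilon v;v)$ tends to $\mathbb E[|Z|;|X|\le\min(\lim t,\varepsilon|Z|)]>0$. For small windows, use the inequality $y\operatorname{sgn}(x+\varepsilon y)\ge|y|-2|x|/\varepsilon$. On the window we have $|x|\le t+\sigma|Z|$, and $\mathbb E[|b\cdot v|\mid Z]\gtrsim1$ when $|Z|\ge1$. Hence (8) and (3) give $J_t'(\varepsilon v;v)\ge cq_t-o(\sqrt\gamma)$.

By (11) and Lemma 7.1, $J'(\varepsilon v;v)>0$, a contradiction. Thus $\sigma'\to0$.

**The gradient at zero is aligned.** Let $\perp$ denote the component orthogonal to $e$. For fixed $\varepsilon>0$, put $\Delta_t=\varepsilon\langle V_t,e\rangle-\|V_t^\perp\|$. By Lemma 5.3, this equals $\varepsilon B_t+o(\sqrt\gamma)$ for small windows, and is at least $(\varepsilon-o(1))\sqrt\gamma$ for full ones. Intermediate windows occur only if $r>0$, and then $B_t\gtrsim\sigma\gg\sqrt\gamma$. Lemma 7.1 therefore applies for every $\varepsilon$. With $V=\sum\nu_tV_t$, we obtain
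$$\langle V,e\rangle\gtrsim\sqrt\gamma,\qquad\|V^\perp\|=o(\langle V,e\rangle). \tag{12}$$

**The minimizer is aligned.** Write $\theta'=\sigma'(e\cos\vartheta+v\sin\vartheta)$, with $v\perp e$ a unit vector and $\vartheta\in[0,\pi]$. Since $-V$ is a subgradient of $J$ at $0$, we have $\langle V,\theta'\rangle\ge0$. By (12), $\cos\vartheta\ge-o(1)$. It remains to rule out $\sin\vartheta\ge c>0$.

Assume this, and put $Z'=b\cdot v$. Integrating over $Z'$ gives
$$D_t(\theta';v)=2P\Big(I_t\,\varphi\Big(\frac{x+\sigma'Z\cos\vartheta}{\sigma'\sin\vartheta}\Big)\Big)\gtrsim\Pi_t:=P\big(I_t\mathbf 1\{|x|\le3\sigma',|Z|\le2\}\big).$$
Also,
$$|D_t(\theta';e)|\le2\Gamma_t,\qquad\Gamma_t:=P\big(I_t|Z|\,\mathbf 1\{|x|\le\sigma'(|Z|+|Z'|)\}\big).$$
We claim that $\Gamma_t\lesssim\Pi_t$ uniformly in $t$. Note that $p\lesssim\sigma'^{\,r+1}$, because $\ell'>0$.

First let $\sigma'\ge\sigma$, and put $t'=\min(t,\sigma')$. By (8), $\Pi_t\gtrsim t'(t'+\sigma)^r$. If $t\le\sigma'$, then (8) bounds $\Gamma_t$ by the same order. If $t>\sigma'$, use $\Gamma_t\lesssim p+\sigma'^{\,r+1}$.

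Next let $\sigma'<\sigma$. Conditioning on $x$ with $|x|\le\sigma'$ gives $\Pi_t\gtrsim\sigma'^{\,r+1}\min(1,\tau)$. Bound the last indicator in $\Gamma_t$ by $(1+|Z|+|Z'|)^{r+2}(1+|x|/\sigma')^{-r-2}$. Given $x$, the window restricts $Z$ to an interval of length $2\tau$. Therefore
$$\Gamma_t\lesssim\min(1,\tau)\,(p+\sigma'^{\,r+1}), \tag{13}$$
where the term $p$ comes from the atom at zero. This proves the claim.

Optimality gives $J'(\theta';e)\ge0$ and $J'(\theta';-v)\ge0$. By (6) and the claim,
$$\langle V,e\rangle\le\sum\nu_tD_t(\theta';e)+o(\sqrt\gamma)\le C\sum\nu_tD_t(\theta';v)+o(\sqrt\gamma)\le C\|V^\perp\|+o(\sqrt\gamma).$$
This contradicts (12). ∎

**Lemma 7.3 (Progress in one step).** Let $\theta$ be aligned with level $\ell$, and suppose $\ell'<\min(\ell,1-\kappa)$. Assume (A), or (C), or (B) with $\ell=1-\kappa$ and $\ell'=0$. Then $\ell<\infty$ and
$$\kappa\ge\ell\,\Psi(\rho),\qquad\rho=(\ell'/\ell)^{1/(r+1)}.$$

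*Proof.* Suppose instead that $\ell=\infty$ or $\kappa<\ell\Psi(\rho)$. We show that Lemma 7.1 applies to $\Delta_t=-J_t'(\theta';e)$. This gives $J'(\theta';e)<0$, contradicting optimality.

The atom at zero contributes at most $p\,\mathbb E[|Z|;|Z|\le\tau]=\kappa\sqrt\gamma\,a(\tau)$ to $D_t(\theta';e)$. The nonzero entries contribute $E_t+o(\sqrt\gamma)$, where
$$E_t=\mathbb E\big[(\operatorname{sgn}(X+\sigma'Z)-\operatorname{sgn}X)Z;\,|X+\sigma Z|\le t\big].$$
Indeed, replacing $\theta'$ by $\sigma'e$ costs $O(\sigma'^{\,r}\|\theta'-\sigma'e\|)$. This is $o(\sqrt\gamma)$ directly if $\ell'=0$, and by Lemma 7.2 otherwise. By (5), $0\le E_t\le(\ell'+o(1))\sqrt\gamma$. From (6),
$$\Delta_t\ge\langle V_t,e\rangle-\kappa\sqrt\gamma\,a(\tau)-E_t-o(\sqrt\gamma).$$
We now check each type of window using Lemma 5.3.

1. *Full windows.* Here $\liminf\Delta_t/\sqrt\gamma\ge1-\kappa-\ell'>0$.
2. *Intermediate windows.* If $r>0$, then $B_t/\sqrt\gamma\to\infty$. In case (B),
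$$\langle V_t,e\rangle/\sqrt\gamma\to\ell f(t_*)/c_f+q_*\ge\ell(1-q_*)+q_*\ge\ell,$$
and $\ell=\ell\Psi(0)>\kappa$. In case (C) these windows do not occur.
3. *Small windows with $\tau\to\infty$.* If $r>0$ or $\ell=\infty$, then $B_t/\sqrt\gamma\to\infty$ by (7). Otherwise $\liminf\Delta_t/\sqrt\gamma\ge\ell-\ell'-\kappa=\ell\Psi(\rho)-\kappa>0$.
4. *Small windows with $\tau\to\tau_*\in(0,\infty)$.* If $\ell=\infty$, use (7) again. Otherwise, rescaling $X$ gives
$$(B_t-E_t)/\sqrt\gamma\to\ell h(\tau_*,\rho)\ge\ell\Psi(\rho)a(\tau_*)>\kappa a(\tau_*).$$
5. *Small windows with $\tau\to0$.* The calculation in (13), without the atom, gives $E_t\lesssim\tau\sigma'^{\,r+1}=o(\sqrt\gamma)$. Thus $\Delta_t\ge B_t-o(\sqrt\gamma)$, and (11) handles the heavy windows. ∎

*Proof of Theorem 4.2(ii).* Suppose there are successful runs on good samples with $\gamma\to0$. Let $\ell_1=1-\kappa,\ell_2,\dots$ be the levels of their solutions, stopped at the first zero. All solutions before that one are aligned, by Lemmas 5.2 and 7.2. In case (B) only Lemma 5.2 is needed.

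Let $1-\kappa=L_1>\dots>L_N=0$ be the successive strict record lows among these levels, so $N\le T$. The level $L_{j+1}$ is reached in one step from some level $\ell\ge L_j$. Since $\Psi$ is nonnegative and nonincreasing, Lemma 7.3 gives
$$\kappa\ge\ell\,\Psi\big((L_{j+1}/\ell)^{1/(r+1)}\big)\ge L_j\,\Psi\big((L_{j+1}/L_j)^{1/(r+1)}\big).$$
The chain $s_j=(L_j/L_1)^{1/(r+1)}$ thus has value at most $\kappa/(1-\kappa)$ in (2). Hence $\kappa\ge\kappa_T(r)$. ∎

## 8. Generalization to Many Steps and Nonmonotone Weights

### 8.1 Many Steps

When the number of steps grows as a power of $1/\gamma$, the cases $r=0$ and $r>0$ separate further. Part (a) below concerns this particular algorithm. We do not claim that the exponent $3/4$ is new for general efficient decoders; compare [13].

**Theorem 8.1.**

(a) Suppose $r=0$ and $|f(s)-c_f|=O(|s|)$. Let $p=\gamma^\beta$ with $1/2<\beta<3/4$. For every sufficiently small $\gamma$, basis pursuit followed by $O(\gamma^{1/2-\beta})$ trimming steps of size $\lceil\sqrt\gamma\,n\rceil$ returns $\mathbf x$ with probability tending to one.

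(b) Suppose $r>0$ and $\kappa<r/(r+1)$, and fix $\eta$. There is $\varepsilon>0$ such that the following family fails at $\kappa$: basis pursuit followed by at most $\varepsilon/\sqrt\gamma$ trimming steps, with sizes between $\eta(n-k)$ and $(n-k)/\eta$.

*Proof.* (a) Choose $\alpha<1/2$ with $(1+\alpha)/2>\beta$. By Lemma 5.2 with $\kappa=0$, the first solution has norm at most $\sqrt\gamma/c_f$. Consider a step from any $\theta$ in this ball. By (3), $t\asymp q_t\asymp\sqrt\gamma$. The deviation (3) is therefore $o(p)$ for simple functions supported on the window.

Suppose $\theta'\ne0$, and put $v=\theta'/\|\theta'\|$ and $\zeta=\theta'-\theta$. From $J_t'(\theta';-v)\ge0$ we get
$$P\big(I_t\operatorname{sgn}(x+b\cdot\theta')\,b\cdot v\big)\le o(p).$$
The atom at zero contributes at least $cp$, since $t\gtrsim\|\theta\|$. For the nonzero entries, replace $f$ by $c_f$, at a cost of $O(t(t+\|\theta\|))=O(\gamma)$. Gaussian integration by parts shows that their contribution becomes
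$$(1-p)c_f\int_{-t}^t\mathbb E[\operatorname{sgn}(y+b\cdot\zeta)\,b\cdot v]\,dy=2(1-p)c_f\,\mathbb P(|b\cdot\zeta|\le t)\,\langle\zeta,v\rangle.$$
It follows that $\|\theta'\|-\|\theta\|\le\langle\zeta,v\rangle\le-c'p$. So each step either returns $0$ or shortens the error by $c'p$. After $O(\sqrt\gamma/p)$ steps the error is zero, and it stays zero.

(b) Choose $\ell_*\in(\kappa/r,1-\kappa)$. We claim that there are $C,\sigma_*>0$ such that, for small $\gamma$,
$$\lambda(\theta)\ge\ell_*,\ \ \|\theta\|\le\sigma_*\quad\Longrightarrow\quad\ell_*\le\lambda(\theta')\le\lambda(\theta)+C.$$
Induction from Lemma 5.2 then gives $\lambda\ge\ell_*$ for $\varepsilon/\sqrt\gamma$ steps, which proves (b).

It suffices to check the claim along sequences with $\sigma\to0$. By (8), $t(t+\sigma)^r\asymp q_t\asymp\sqrt\gamma$, so $t\lesssim\sqrt\gamma/\sigma^r\lesssim\sigma$. Since $J_t(\theta')\le J_t(\theta)\le tP_nI_t$, the triangle inequality gives
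$$P_n\big(I_t|b\cdot(\theta'-\theta)|\big)\le2tP_nI_t\lesssim t\sqrt\gamma.$$
By (8) and (3), the left side is $\gtrsim\sqrt\gamma\,\|\theta'-\theta\|$. Hence $\|\theta'-\theta\|\lesssim t$, and $|\lambda(\theta')-\lambda(\theta)|\lesssim1$. This proves the upper bound, and also the lower bound when $\ell=\infty$.

If $\ell<\infty$, then $t/\sigma\to\tau\in(0,\infty)$. By (9) and Lemma 2.1(b), $\partial_sF(1,0)\le(\kappa-\ell r)a(\tau)<0$. So the minimum of $F$ on the unit disc is $F(1,0)$, and $F(s,0)$ is smaller for some $s>1$. Lemma 6.1(b) now gives $\|\theta'\|>\|\theta\|$. ∎

### 8.2 Nonmonotone Weights

Monotonicity cannot be dropped from Theorem 4.2. When $r=0$, it is better to leave the smallest entries unpenalized.

**Theorem 8.2.** Suppose $r=0$. For every $\kappa\in(0,1)$ there are $0<c_1<c_2$, depending only on $\kappa$, such that the following two-step algorithm succeeds at $\kappa$. Solve (1) and rank the entries by increasing magnitude. Then minimize, subject to $A\mathbf z=A\mathbf x$, the $\ell_1$ norm of the entries with ranks between $c_1(n-k)$ and $c_2(n-k)$.

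*Proof.* Put $\tau_1=1/\kappa$, $\tau_2=\tau_1+1$ and $c_i=S_{1-\kappa}(\tau_i)$. The objective is $J_{t_2}-J_{t_1}$, with $t_i/\sigma\to\tau_i$. Subtract the two instances of (10) and argue as in Lemma 6.1(c). Recovery follows if
$$\kappa\int_{\tau_1}^{\tau_2}se^{-s^2/2}ds>(1-\kappa)\sqrt{2/\pi}\int_{\tau_1}^{\tau_2}e^{-s^2/2}ds.$$
This holds because $\kappa s\ge1$ on the interval. ∎

## 9. Conclusion

As $\delta\to1$, the order of vanishing $r$ determines the gain of the two-step algorithm, as suggested in [1]. It also limits every admissible monotone algorithm with a bounded number of steps to the fraction $1/(r+1)$ of the gap, and trimming approaches this fraction.

The results do not determine the optimal threshold at a fixed $\delta$ away from one. They also leave open whether the admissibility condition can be removed, and whether $1/T$ remains optimal for nonlocal monotone weights when $r=0$ and $T\ge3$.

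## Appendix A. Proof of Lemma 5.1

We use the following local maximal inequality, which is [16, Corollary 5.1] specialized to indicators. Suppose a class of sets has VC dimension at most $D$, and each set has probability at most $q$. Then an i.i.d. sample satisfies
$$\mathbb E\sup_C|P_nC-PC|\le K\Big(\sqrt{Dq\log(e/q)/n}+D\log(e/q)/n\Big).$$

Intersections of at most eleven open or closed half-spaces in $\mathbb R^{d+1}$ have VC dimension $O(d)$. Fix $\alpha'\in(\alpha,1/2)$. Apply the inequality for the finitely many values $q=\min(1,2^j\gamma)$, $j\ge0$, and use the bounded differences inequality. With probability tending to one, all these sets satisfy
$$|P_nC-PC|\le K\sqrt\gamma\,(PC+\gamma)^{\alpha'}. \tag{14}$$
Our sample has exactly $k$ nonzero entries. Up to order, it can be coupled to an i.i.d. sample so that they differ in $o(n)$ points with high probability. Hence (14) holds for it too.

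A simple function is constant on at most $3^5$ cells, each an intersection of at most ten half-spaces. It therefore suffices to prove (3) for the indicator of one cell $C$. The scalar part follows from (14). For a unit vector $v$, write
$$\mathbf 1_C\,(b\cdot v)_+=\int_0^\infty\mathbf 1\{C,\ b\cdot v>s\}\,ds,$$
and put $s_0=\sqrt{2\log(1/\gamma)}$. By (14), the range $s\le s_0$ contributes a deviation of at most
$$K\sqrt\gamma\int_0^{s_0}\big(\min(PC,e^{-s^2/2})+\gamma\big)^{\alpha'}ds\le K'\sqrt\gamma\,(PC+\gamma)^\alpha.$$

The range $s>s_0$ contributes at most $\gamma$ under $P$. By (14), at most $wn$ indices have $b_i\cdot v>s_0$, where $w=\min(1,K\gamma^{1/2+\alpha'})\ge\gamma$. A $j\times d$ Gaussian matrix has norm greater than $\sqrt j+\sqrt d+s$ with probability at most $e^{-s^2/2}$. By a union bound, with high probability every submatrix with at most $wn$ rows has norm $O(\sqrt{nw\log(e/w)})$. The Cauchy–Schwarz inequality then bounds the empirical contribution by $O(w\sqrt{\log(e/w)})=O(\gamma^{1/2+\alpha})$. Applying the same bounds to $-v$ proves (3).

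For (4), order the nonzero entries by magnitude, and let $U_j$ be the sum of the first $j$ vectors $\operatorname{sgn}(x_i)b_i$. The bridge $U_j-(j/k)U_k$ is independent of $U_k$. Its projection on $u=-U_k/\|U_k\|$ thus has maximum absolute value $O(\sqrt n)$ in probability. Also, $\|U_k\|/\sqrt{kd}\to1$ in probability. Hence $\langle U_j,u\rangle/n=-(j/n)\sqrt{\gamma/(1-p)}+o(1)$ uniformly in $j$. The Glivenko–Cantelli theorem completes the proof. ∎

## Appendix B. Proof of Lemma 2.1

(a) Substituting $y=s+Z$ and using symmetry gives
$$h(\tau,\rho)=\frac1{M_r}\int_0^\tau\mathbb E\big[|Z-y|^r\,Z\operatorname{sgn}((1-\rho)Z-y)\big]\,dy. \tag{15}$$
Continuity follows by dominated convergence. The integrand is pointwise nonincreasing in $\rho$, and any increase of $\rho$ lowers it on a set of positive measure. If $\rho<1$, then $h/\tau\to M_{r+1}/M_r$ as $\tau\downarrow0$, while $a(\tau)\sim\tau^2/2$.

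(b) Use the identity $\frac{d}{dy}\mathbb EG(Z-y)=-\mathbb E[ZG(Z-y)]$ in (15), with $G(s)=|s|^r\operatorname{sgn}s$ and with $G(s)=|s|^r$. This gives
$$h(\tau,0)=\frac{\mathbb E[|\tau+Z|^r\operatorname{sgn}(\tau+Z)]}{M_r}=e^{-\tau^2/2}\,\mathbb E\sinh(\tau R), \tag{16}$$
$$1+h(\tau,1)=\frac{\mathbb E|\tau+Z|^r}{M_r}=e^{-\tau^2/2}\,\mathbb E\cosh(\tau R). \tag{17}$$
For $j\ge1$,
$$\mathbb ER^{2j}=(r+1)(r+3)\cdots(r+2j-1)\ge(r+1)(2j-1)!!,$$
with equality at $j=1$. Comparing power series in (17) gives $h(\tau,1)\ge r\,a(\tau)$, and the ratio $h(\tau,1)/a(\tau)$ tends to $r$ as $\tau\downarrow0$. Thus $\Psi(1)=r$.

For $r=0$ and $0\le\rho<1$, (15) gives $h(\tau,\rho)=(1-\rho)\,\mathbb P((1-\rho)|Z|\le\tau)$. This probability is at least $\mathbb P(Z^2+Z'^2\le\tau^2)=a(\tau)$, and both tend to one as $\tau\to\infty$. So $\Psi(\rho)=1-\rho$.

(c) For $r=0$, the terms in (2) are $s_j-s_{j+1}$. The infimum is $1/(T-1)$, so $\kappa_T(0)=1/T$.

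In general, the first term in (2) is at least $\Psi(1)=r$. Given $\varepsilon>0$, continuity of $h$ provides $\rho\in(0,1)$ with $\Psi(\rho)<r+\varepsilon$. The chain $1,\rho,\dots,\rho^{T-2},0$ has value below $r+\varepsilon$ for large $T$. This proves the limit. The formula for $\kappa_2$ follows from (16).

(d) Put $K_r(\tau)=\int_0^\infty s^r\sinh(\tau s)e^{-s^2/2}ds$. Then
$$M_r\,h(\tau,0)=2\varphi(\tau)K_r(\tau),\qquad (r+1)M_r\,H(\tau)=2\varphi(\tau)K_{r+1}(\tau),$$
and so
$$\frac{Y(\tau)a(\tau)}{h(\tau,0)}=\frac{a(\tau)}{\int_\tau^\infty e^{-s^2/2}ds}\cdot\frac{K_{r+1}(\tau)}{(r+1)K_r(\tau)}. \tag{18}$$
The first factor increases strictly from $0$ to $\infty$. For $\tau'>\tau$, the ratio $\sinh(\tau's)/\sinh(\tau s)$ increases in $s$. Hence the mean $K_{r+1}/K_r$ is nondecreasing in $\tau$. This proves the first claim.

Integration by parts shows that $(r+1)K_r/K_{r+1}$ is the mean of $s-\tau\coth(\tau s)$ under the density proportional to $s^{r+1}\sinh(\tau s)e^{-s^2/2}$. That function increases in $s$, and the distribution increases stochastically with $r$. So (18) decreases with $r$, and $\tau_r$ increases with $r$. By (17), $Y(\tau)$ is strictly increasing in $r$ for fixed $\tau$. It also increases in $\tau$. Therefore $Y(\tau_r)$, and with it $\kappa^*(r)$, is strictly increasing in $r$. ∎
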